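# The Most Significant Path in a Gauss-Markov Random Field

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covariance of two sites of a Gauss-Markov random field is a sum over the paths joining them, and a field with $n$ sites can have more than $(n-2)!$ such paths. This note asks how much a single path can tell us. (i) In every regular field, some path carries at least a fraction $2.325^{-n}$ of the covariance, and the base cannot be lowered to $2.258$. (ii) In a walk-summable field, the normalized absolute path values have entropy at most $8n$. In particular, so does loop-erased random walk on any network with $n$ sites. (iii) If two sites of a walk-summable field have correlation bounded away from zero, the edge correlations along some path between them have product at least $e^{-O(\sqrt n)}$ in magnitude. This order is best possible, and for attractive fields we find the exact constant. Statements (ii) and (iii) fail for regular fields arbitrarily close to being walk-summable.

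## 1 Introduction

Let $\mathrm x\sim\mathcal N(0,P)$ be a Gauss-Markov random field (GMRF) on a set $\mathcal S$ of $n$ sites. All our fields are *regular*, meaning that $P$ is positive definite. We scale them so that the information matrix $J=P^{-1}=I-R$ has unit diagonal. The off-diagonal entries $\rho_{uv}$ of $R$ are the partial correlations, and the nonzero ones mark the edges $\langle uv\rangle$ of the interaction graph.

The field is *walk-summable* if $\varrho(\bar R)<1$, where $\bar R$ is the entrywise absolute value of $R$ and $\varrho$ is the spectral radius [Joh02, MJW06]. It is *attractive* if $R=\bar R$. By the Perron-Frobenius theorem, attractive fields are walk-summable.

A *path* is a walk with no repeated site, and $\Gamma_{st}$ is the set of paths from $s$ to $t$. A set or a path used as a subscript selects a principal submatrix. A superscript $\setminus A$ refers to the field conditioned on $\mathrm x_A$, whose information matrix is $J_{\mathcal S\setminus A}$.

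**Definition 1** *The* path value *of $\gamma$ is*

$$\rho(\gamma)=\det P_\gamma\prod_{\langle uv\rangle\in\gamma}\rho_{uv}=\frac{\det J_{\mathcal S\setminus\gamma}}{\det J}\prod_{\langle uv\rangle\in\gamma}\rho_{uv}. \tag{1}$$

In a walk-summable field this is Johnson's path value: the sum over all walks that reduce to $\gamma$ when their excursions are deleted [Joh02, eq. (42)]. We record four standard properties.

**Lemma 1** *The following hold in every regular GMRF.*

*(i) $P_{st}=\sum_{\gamma\in\Gamma_{st}}\rho(\gamma)$.*

*(ii) If $\gamma$ consists of $s$ followed by a path $\gamma'$ starting at $v$, then $\rho(\gamma)=P_{ss}\,\rho_{sv}\,\rho^{\setminus s}(\gamma')$.*

*(iii) If $\gamma$ avoids $A$, then $|\rho^{\setminus A}(\gamma)|\le|\rho(\gamma)|$.*

*(iv) Let $\hat J=\Psi J\Psi$ with $\Psi$ positive diagonal. On $\Gamma_{st}$, the value $\rho(\gamma)$ is a fixed positive multiple of $\det\hat J_{\mathcal S\setminus\gamma}\prod_{\langle uv\rangle\in\gamma}(-\hat J_{uv})$.*

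*Proof.* Part (i) is Theorem 1 of Jones and West [JW05]. Part (ii) is the Schur complement formula for $\det P_\gamma$. Part (iii) holds because conditioning decreases a covariance matrix in the semidefinite order. In (iv), the rescaling contributes the factor $(\det\Psi)^2/(\Psi_{ss}\Psi_{tt})$ for every path. □

Johnson closes his note by suggesting that the correlation of two distant sites might be estimated from known statistics along the "most significant" path between them. This leads to our question: *how significant must the most significant path be?* Sections 2 and 3 measure significance by path value. Section 4 measures it by the product of the ordinary correlations along the path, which is the exact correlation when the graph is a tree. Section 5 shows that the hypothesis $\varrho(\bar R)<1$ cannot be relaxed where we use it.

Path-sums were developed further by Giscard et al. [GCTJ16], and Roverato and Castelo [RC20] determined the range of an individual path value. We know of no earlier lower bound on the largest path value beyond the factorial one obtained by counting paths. For attractive fields, the product of correlations along a path never exceeds the correlation of its endpoints [Wil77, LUZ19]. Section 4 supplies the reverse inequality. It is closest in spirit to Kelner et al. [KKMM20], who used electrical networks to bound conditional variances in walk-summable fields. Like theirs, our bounds involve no condition number.

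## 2 Path Values of Regular GMRFs

This section shows that the share of the largest path value is, in the worst case, exponentially small in $n$. The base is determined to within three percent.

### 2.1 Finding a Significant Path

Let $\lambda=2.3247\ldots$ be the real root of $(\lambda-1)^3=\lambda$.

**Proposition 1** *For any two distinct sites of a regular GMRF there is a path $\gamma\in\Gamma_{st}$ with*

$$|\rho(\gamma)|\ge\lambda^{-(n-2)}|P_{st}|, \tag{2}$$

*provided $P_{st}\ne0$. Such a path can be found with polynomially many arithmetic operations and comparisons.*

We will build the path one step at a time. When the next step is spread over $k$ candidates, we choose one and discard all the others for good. The following lemma selects $k$.

**Lemma 2** *Let $\nu_0\ge0$ and $\nu_1\ge\dots\ge\nu_j>0$ sum to one. Then either $\nu_0\ge\lambda^{-j}$, or $\sum_{i=1}^k1/\nu_i\le\lambda^k$ for some $1\le k\le j$.*

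*Proof.* We may assume $j\ge1$. Put $b_1=\lambda$ and $b_i=(\lambda-1)\lambda^{i-1}$ for $i\ge2$. By the choice of $\lambda$,

$$\sum_{i=1}^kb_i=\lambda^k,\qquad \sum_{i\ge1}\frac1{b_i}=\frac1\lambda+\frac1{(\lambda-1)^2}=1,\qquad\sum_{i>j}\frac1{b_i}=(\lambda-1)\lambda^{-j}.$$

Suppose the second alternative fails, so that all partial sums of $1/\nu_i-b_i$ are positive. Then

$$\sum_{i=1}^j\Big(\frac1{b_i}-\nu_i\Big)\ge\sum_{i=1}^j\nu_i^2\Big(\frac1{\nu_i}-b_i\Big)\ge0.$$

The first inequality holds termwise because $(1-\nu_ib_i)^2\ge0$. The second follows by summation by parts, since $\nu_i^2$ is nonincreasing. Hence $\nu_0\ge\sum_{i>j}1/b_i\ge\lambda^{-j}$. □

*Proof of Proposition 1.* We use induction on $m=n-2$. For $m=0$ there is only one path. In general, let $Q=P^{\setminus s}$ and $h_v=Q_{vt}$. Lemma 1 gives $P_{st}=P_{ss}\sum_{v\ne s}\rho_{sv}h_v$. Let $\nu_v$ be the probability vector proportional to $|\rho_{sv}h_v|$. Then

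$$P_{ss}|\rho_{sv}h_v|\ge\nu_v|P_{st}|. \tag{3}$$

If $\nu_t\ge\lambda^{-m}$, the path $(s,t)$ satisfies (2). Otherwise Lemma 2 gives a set $A\subset\mathcal S\setminus\{s,t\}$ of $k\ge1$ sites, all with $\nu_v>0$, such that

$$\sum_{v\in A}1/\nu_v\le\lambda^k. \tag{4}$$

Let $W=\mathcal S\setminus(A\cup\{s\})$, and for $v\in A$ put $z_v=\sum_{w\in W}\rho_{vw}\,((J_W)^{-1})_{wt}$. Block inversion gives

$$h_u=\sum_{v\in A}Q_{uv}z_v\qquad(u\in A).$$

In a walk-summable field, this identity splits each walk at its last visit to $A$.

Set $a_v=Q_{vv}|z_v|/|h_v|$. Since $|Q_{uv}|\le\sqrt{Q_{uu}Q_{vv}}$,

$$\frac{|h_u|}{\sqrt{Q_{uu}}}\le\sum_{v\in A}a_v\frac{|h_v|}{\sqrt{Q_{vv}}}.$$

Choosing $u\in A$ to maximize the left side shows that $\sum_{v\in A}a_v\ge1$. By (4), some $v\in A$ therefore has $\nu_va_v\ge\lambda^{-k}$.

Apply the induction hypothesis to $v$ and $t$ in the field with information matrix $J_{W\cup\{v\}}$, which has $n-k$ sites. Their covariance there is $z_v$ times the variance of $v$. Cancelling this variance by Lemma 1(ii), we obtain a path $\gamma'$ in $W$, from some $w$ to $t$, with

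$$|\rho_{vw}\,\rho^{\setminus(A\cup\{s\})}(\gamma')|\ge\lambda^{k-m}|z_v|.$$

Let $\gamma=(s,v,\gamma')$. Lemma 1(ii), Lemma 1(iii) and (3) give

$$|\rho(\gamma)|\ge P_{ss}|\rho_{sv}|\,Q_{vv}\,\lambda^{k-m}|z_v|\ge\nu_va_v\lambda^{k-m}|P_{st}|\ge\lambda^{-m}|P_{st}|.$$

Each of the at most $n$ stages needs one sort and two matrix inversions. □

### 2.2 Nested Networks

The examples showing that (2) is nearly optimal come from random spanning trees.

**Definition 2** *A* network *is a connected simple graph with conductances $g_e>0$. For an edge set $F$, write $g(F)=\prod_{e\in F}g_e$. The* random spanning tree *$T$ is drawn with probability proportional to $g(T)$. The* tree path *from $s$ to $t$ is the unique path joining them in $T$.*

The tree path has the law of loop-erased random walk from $s$ to $t$ [Pem91, LP16].

A network defines an attractive GMRF: add one to the $(t,t)$ entry of its Laplacian and rescale to unit diagonal. By Lemma 1(iv) and the matrix-tree theorem, this field satisfies

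$$\rho(\gamma)/P_{st}=\Pr(\gamma\subset T)\qquad(\gamma\in\Gamma_{st}). \tag{5}$$

Define $N_1=2$ and $N_m=1+\max_{0<a<m}N_aN_{m-a}$. This sequence begins $2,5,11,26,56,131$. It satisfies $N_m\ge26^{\lfloor m/4\rfloor}$, and $26^{1/4}>2.258$.

**Proposition 2** *For every $n\ge3$ and $\epsilon>0$ there is an attractive GMRF on $n$ sites with $P_{st}>0$ in which every $\gamma\in\Gamma_{st}$ has $\rho(\gamma)\le(1+\epsilon)P_{st}/N_{n-2}$.*

*Proof.* Call $X>0$ *attainable with $m$ sites* if some network on $m$ sites has positive probability vectors $\alpha,\beta$ such that

$$\alpha_u\Pr(\gamma\subset T)\,\beta_v\le1/X$$

for all $u,v$ and all $\gamma\in\Gamma_{uv}$, including paths of length zero. With one site, $X=1$ is attainable.

Let $(\mathcal A,\alpha,\beta)$ and $(\mathcal A',\alpha',\beta')$ attain $X$ and $X'$. Join each $u\in\mathcal A$ to each $u'\in\mathcal A'$ with conductance $\delta\beta_u\alpha'_{u'}$. As $\delta\to0$, the random spanning tree converges in law to the union of three independent pieces: a random spanning tree of $\mathcal A$, one of $\mathcal A'$, and a joining edge drawn with probabilities $\beta_u\alpha'_{u'}$. Put

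$$\alpha''=\frac{X\alpha+\alpha'}{X+1},\qquad\beta''=\frac{\beta+X'\beta'}{X'+1}.$$

For $\gamma\in\Gamma_{uv}$, the limit of $(X+1)(X'+1)\,\alpha''_u\Pr(\gamma\subset T)\beta''_v$ is at most one in every case:

- If $\gamma$ stays in one of the two networks, this is the hypothesis on that network.
- If $\gamma$ crosses once, from $\mathcal A$ to $\mathcal A'$, it is the product of the two hypotheses.
- If $\gamma$ crosses once, from $\mathcal A'$ to $\mathcal A$, the limit is at most $\alpha'_u\beta_v\le1$.
- If $\gamma$ crosses more than once, the limit is zero.

So every positive number below $(X+1)(X'+1)$ is attainable. By induction, every positive $X<N_m-1$ is attainable with $m$ sites.

Take $m=n-2$ and add two sites $s,t$. Join $s$ to each $u$ with conductance $\delta\alpha_u$, join $t$ to each $v$ with conductance $\delta\beta_v$, and join $s$ to $t$ with conductance $\delta/(2X)$. As $\delta\to0$, only trees with exactly two new edges survive. The path $(s,t)$ then has probability $1/(X+1)$. Any other path $(s,\gamma,t)$ has probability $\frac X{X+1}\alpha_u\Pr(\gamma\subset T)\beta_v\le\frac1{X+1}$. Now apply (5). □

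## 3 Path Sums of Walk-Summable GMRFs

Proposition 1 finds one large term. This section shows that in a walk-summable field, exponentially many terms carry nearly the whole absolute path-sum.

**Definition 3** *For distinct sites $s,t$ joined by at least one path, the* share *of $\gamma\in\Gamma_{st}$ and the* path entropy *are*

$$\mu(\gamma)=\frac{|\rho(\gamma)|}{\sum_{\gamma'\in\Gamma_{st}}|\rho(\gamma')|},\qquad H(\mu)=\sum_\gamma\mu(\gamma)\ln\frac1{\mu(\gamma)}.$$

**Proposition 3** *In a walk-summable GMRF,*

$$H(\mu)\le8n\qquad\text{and}\qquad\max_\gamma\mu(\gamma)\ge(1+\lambda)^{-(n-2)}.$$

Proposition 2 shows that entropy of order $n$ does occur. To prove the upper bound, we first remove the signs and then treat networks.

### 3.1 Reduction to Networks

The next lemma is a form of the matrix-tree theorem for signed graphs [Cha82, Zas82].

**Lemma 3** *In a walk-summable GMRF, $\mu$ is a mixture of distributions $\mu_U$, at most one for each set $U\supset\{s,t\}$. Each $\mu_U$ is the law of the tree path in a network with site set $U$.*

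*Proof.* The vector $\psi=(I-\bar R)^{-1}\mathbf 1$ is positive. Put $\Psi=\operatorname{diag}(\psi)$ and $g_{uv}=|\rho_{uv}|\psi_u\psi_v$. With $\mathbf e_u$ the coordinate vectors and $b_{uv}=\mathbf e_u-\operatorname{sgn}(\rho_{uv})\mathbf e_v$, we have

$$\hat J=\Psi J\Psi=\sum_{\langle uv\rangle}g_{uv}\,b_{uv}b_{uv}'+\sum_u\psi_u\,\mathbf e_u\mathbf e_u'.$$

Expand $\det\hat J_{\mathcal S\setminus\gamma}$ by the Cauchy-Binet formula. Each term selects $|\mathcal S\setminus\gamma|$ of the vectors $b_{uv},\mathbf e_u$. It equals the product of their weights times the square of their minor on the rows $\mathcal S\setminus\gamma$.

For a nonzero term, let $U$ consist of the sites of $\gamma$ and all sites joined to $\gamma$ by selected edges. Every selected vector is supported in $U$ or in its complement. The minor thus has two diagonal blocks, with rows $U\setminus\gamma$ and $\mathcal S\setminus U$, and both must be square.

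Joining $U\setminus\gamma$ to $\gamma$ takes at least $|U\setminus\gamma|$ edges. So the vectors of the first block are all edges, and they complete $\gamma$ to a spanning tree of $U$. Conversely, every such completion gives a block of determinant $\pm1$, as one sees by removing leaves. The second blocks contribute a total $Z_U\ge0$ that does not depend on $\gamma$. Therefore

$$g(\gamma)\det\hat J_{\mathcal S\setminus\gamma}=\sum_UZ_U\sum_{\substack{T\text{ spanning tree of }U\\ T\supset\gamma}}g(T).$$

By Lemma 1(iv), the left side is proportional to $\mu(\gamma)$. □

### 3.2 Entropy of the Tree Path

**Lemma 4** *In a network with $n$ sites, the tree path between two given sites has entropy at most $7.12\,n$.*

*Proof.* We use Gibbs' inequality twice: the entropy of a random object $\xi$ is at most $E\ln(1/q(\xi))$ for any nonnegative $q$ of total mass at most one.

*Step 1: edge probabilities.* Let $p_e=\Pr(e\in T)$ and $d_u=\sum_{e\ni u}p_e$. Then $d_u\ge1$ and $\sum_ud_u<2n$, so $\sum_u\ln d_u\le n\ln2$. Compare the tree path $\gamma$ with the walk from $s$ that leaves $u$ along $e$ with probability $p_e/d_u$ and stops at $t$. This gives

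$$H\le n\ln2+E\sum_{e\in\gamma}\ln\frac1{p_e}. \tag{6}$$

*Step 2: deleting one edge.* For $e\in\gamma$, the forest $F=T-e$ consists of a tree $F_s$ containing $s$ and a tree $F_t$ containing $t$. Let $\partial F$ be the set of network edges between them, and $G_F$ its total conductance.

By Kirchhoff's formula, $p_e/g_e$ is the effective resistance between the endpoints of $e$ [LP16]. Shorting each of $F_s$ and $F_t$ to a point can only lower this resistance, so $p_e\ge g_e/G_F$.

The pairs $(T,e)$ with $e\in\gamma$ correspond exactly to the pairs $(F,e)$ with $F$ such a forest and $e\in\partial F$. Let $\tau=\sum_Tg(T)$. For any $q_F$ of mass at most one on $\partial F$, Gibbs' inequality for each $F$ yields

$$E\sum_{e\in\gamma}\ln\frac1{p_e}\le\sum_F\frac{g(F)}\tau\sum_{e\in\partial F}g_e\ln\frac{G_F}{g_e}\le E\sum_{e\in\gamma}\ln\frac1{q_{T-e}(e)}. \tag{7}$$

*Step 3: guessing the deleted edge.* Root $F_s$ at $s$ and descend from the root at random. At each site, stopping has weight $1$, and moving to a child has weight equal to the *square* of the size of that child's subtree. Let $\theta_{F_s}$ be the law of the stopping site, and define $\theta_{F_t}$ likewise. For $a\in F_s$ and $b\in F_t$, take $q_F(\langle ab\rangle)=\theta_{F_s}(a)\,\theta_{F_t}(b)$.

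Fix $T$, with tree path $(\gamma_0,\dots,\gamma_l)$. Let $w_j$ be the size of the component of $\gamma_j$ after all edges of $\gamma$ are deleted from $T$. Thus $\sum_jw_j=n$.

Consider $F=T-\langle\gamma_i\gamma_{i+1}\rangle$. At a site $\gamma_j$ with $j<i$, the move to $\gamma_{j+1}$ has weight at least $(i-j)^2$. The other options have total weight at most $1+(w_j-1)^2\le w_j^2$. At $\gamma_i$ the descent stops with probability at least $w_i^{-2}$. Hence

$$\ln\frac1{\theta_{F_s}(\gamma_i)}\le\ln w_i^2+\sum_{j<i}\ln\Big(1+\frac{w_j^2}{(i-j)^2}\Big).$$

Sum over $i$ and collect the terms containing a given $w=w_j$. By Euler's product for $\sinh$, they total at most

$$\ln\Big(w^2\prod_{k\ge1}\Big(1+\frac{w^2}{k^2}\Big)\Big)=\ln\frac{w\sinh\pi w}\pi\le\pi w+\ln\frac w{2\pi}\le3.21\,w.$$

The same estimate holds for $F_t$. So the last sum in (7) is at most $6.42\,n$ for every $T$, and (6) gives $H\le(6.42+\ln2)n\le7.12\,n$. □

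*Proof of Proposition 3.* Write $\mu=\sum_U\alpha_U\mu_U$ as in Lemma 3. The mixture has fewer than $2^n$ components, so Lemma 4 gives $H(\mu)\le n\ln2+7.12\,n\le8n$.

By (5) and Proposition 1, each $\mu_U$ has an atom of mass at least $\lambda^{-(|U|-2)}$. Hence $\alpha_U\le\lambda^{|U|-2}\max_\gamma\mu(\gamma)$. Summing over $U\supset\{s,t\}$ proves the second claim. □

**Corollary 3.1** *In a walk-summable GMRF, for every $\epsilon>0$, some set of at most $e^{8n/\epsilon}$ paths has total share at least $1-\epsilon$.*

*Proof.* Take the paths with $\mu(\gamma)\ge e^{-8n/\epsilon}$ and apply Markov's inequality to $\ln(1/\mu(\gamma))$. □

## 4 Estimation Along a Single Path

A path value depends on the joint covariance of all sites of the path. We now suppose that only the correlations $c_{uv}=P_{uv}/\sqrt{P_{uu}P_{vv}}$ across edges are known.

**Definition 4** *Give each edge the length $\ell_{uv}=-\ln|c_{uv}|\in(0,\infty]$, and let $L_{st}$ be the resulting shortest-path distance. The* chain estimate *of $|c_{st}|$ is*

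$$e^{-L_{st}}=\max_{\gamma\in\Gamma_{st}}\prod_{\langle uv\rangle\in\gamma}|c_{uv}|.$$

Paths of opposite signs can cancel, so this estimate may be positive when $c_{st}=0$. We ask how far it can fall *below* the true correlation. The answer involves the constant

$$\kappa=\max_{\ell>0}\frac{\ell^2}{e^\ell-1}=0.6476\ldots$$

### 4.1 Walk-Summable Fields

**Proposition 4** *If $s\ne t$ are sites of a walk-summable GMRF with $c_{st}\ne0$, then*

$$L_{st}\le\sqrt{\frac{\kappa n}2\Big(\frac1{c_{st}^2}-1\Big)}. \tag{8}$$

For example, $|c_{st}|\ge1/2$ forces a chain estimate of at least $e^{-\sqrt n}$. Read the other way, (8) certifies from edge statistics alone that sites with $L_{st}\gg\sqrt n$ are nearly uncorrelated.

The proof follows the pattern of the Mermin-Wagner argument [MW66], comparing two bounds on the energy of a slowly varying function. Put

$$\omega_{uv}=-J_{uv}P_{uv},\qquad\mathcal E(f)=\sum_{\langle uv\rangle}\omega_{uv}(f_u-f_v)^2.$$

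The weights $\omega_{uv}$ do not change when the variables are rescaled. They may be negative, but Fiedler [Fie61] showed that $\mathcal E\ge0$. We need a quantitative version of his inequality.

**Lemma 5** *In a regular GMRF, let $f$ equal $a$ on a set $A$ and $b$ on a disjoint set $B$. If a linear combination of $\mathrm x_A$ and one of $\mathrm x_B$ have correlation $r$, then*

$$\mathcal E(f)\ge(a-b)^2\frac{r^2}{1-r^2}.$$

*Proof.* Give the span of the variables $\mathrm x_u$ the covariance inner product, and define $\Phi$ on it by $\Phi\mathrm x_u=f_u\mathrm x_u$. In this basis $\Phi$ has matrix $\operatorname{diag}(f)$, and its adjoint has matrix $J\operatorname{diag}(f)P$. Since $\sum_vJ_{uv}P_{uv}=1$, the skew operator $\Omega=\Phi-\Phi^*$ has squared Hilbert-Schmidt norm

$$\|\Omega\|^2=2\sum_{u,v}J_{uv}P_{uv}f_uf_v-2\sum_uf_u^2=2\mathcal E(f).$$

Let $\xi,\eta$ be the two combinations, scaled to unit variance. They are eigenvectors of $\Phi$, so $\langle\Omega\xi,\eta\rangle=(a-b)r$. Write $\eta=r\xi+\sqrt{1-r^2}\,\zeta$ with $\xi,\zeta$ orthonormal. Then

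$$\langle\Omega\xi,\zeta\rangle=-\langle\Omega\zeta,\xi\rangle=\frac{(a-b)r}{\sqrt{1-r^2}}.$$

The squares of these two entries sum to at most $\|\Omega\|^2$. □

Walk-summability enters through the next lemma, an analogue of Foster's resistance identity [Fos49].

**Lemma 6** *In a walk-summable GMRF, if $|f_u-f_v|\le\ell_{uv}$ on every edge, then $\mathcal E(f)\le\kappa n/2$.*

*Proof.* Let $a_u=\sqrt{P_{uu}}$. We have $a'\bar Ra\le a'a=\operatorname{tr}P$ and $\operatorname{tr}(RP)=\operatorname{tr}P-n$. Therefore

$$\sum_{\langle uv\rangle}\big(|\rho_{uv}|a_ua_v-\omega_{uv}\big)=\tfrac12\big(a'\bar Ra-\operatorname{tr}(RP)\big)\le\frac n2.$$

Every term on the left is nonnegative. When $\omega_{uv}>0$, the term equals $\omega_{uv}(e^{\ell_{uv}}-1)$, which is at least $\omega_{uv}(f_u-f_v)^2/\kappa$. The other edges make no positive contribution to $\mathcal E(f)$. □

*Proof of Proposition 4.* For any finite $0<b\le L_{st}$, the function $f_u=\min(L_{su},b)$ meets the hypothesis of Lemma 6. Lemma 5 with $A=\{s\}$ and $B=\{t\}$ gives $b^2c_{st}^2/(1-c_{st}^2)\le\kappa n/2$. Thus $L_{st}$ is finite and obeys (8). □

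### 4.2 Attractive Fields

The next result shows that the order $\sqrt n$ in (8) is correct. It also shows that $\kappa$ cannot be reduced, since $(c^{-2}-1)/2\sim\ln(1/c)$ as $c\to1$.

**Proposition 5** *Fix $0<c<1$. As $n\to\infty$, the supremum of $L_{st}$ over attractive GMRFs with $n$ sites and $c_{st}\ge c$ is*

$$(1+o(1))\sqrt{\kappa\,n\ln(1/c)}.$$

*Proof.* Write $D=\ln(1/c)$.

*Lower bound.* Let $\mathrm z_0,\dots,\mathrm z_{m+1}$ be a Gauss-Markov chain with unit variances and consecutive correlations $q=e^{-D/(m+1)}$. Set $\mathrm x_s=\mathrm z_0$ and $\mathrm x_t=\mathrm z_{m+1}$, so that $c_{st}=c$.

Replace each interior $\mathrm z_i$ by a layer of $w$ sites $\mathrm x_{ij}=\mathrm z_i+\xi_{ij}$. Here the Gaussian vectors $\xi_i$ are independent of each other and of $\mathrm z$, with covariance $\sigma^2(I-\mathbf 1\mathbf 1'/w)$. Thus $\mathrm z_i$ is the mean of its layer. Choose $\sigma^2=w(1-q^2)/(1+q^2)$. The part of the quadratic form of the density that involves layer $i$ alone is then

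$$\frac{1+q^2}{1-q^2}z_i^2+\frac1{\sigma^2}\sum_j(x_{ij}-z_i)^2=\frac1{\sigma^2}\sum_jx_{ij}^2.$$

The only cross terms are $-2qz_iz_{i+1}/(1-q^2)$. So the field is attractive, and its edges join consecutive layers only. Every path from $s$ to $t$ uses at least $m-1$ edges between interior layers, each with correlation $q/(1+\sigma^2(1-1/w))$.

Let $\ell_*$ attain the maximum defining $\kappa$, and put $y=e^{\ell_*}-1$. Take $m=\lfloor\sqrt{nD/y}\rfloor$ and $w=\lfloor(n-2)/m\rfloor$, and add isolated sites to reach $n$. Then $q\to1$, $w\to\infty$ and $\sigma^2\to y$. Hence

$$L_{st}\ge(1-o(1))\,m\ell_*=(1-o(1))\sqrt{\kappa nD}.$$

*Upper bound.* We delete the very weak edges and then apply Lemma 5 to successive slabs.

Rescale to unit variances, with covariance $C=(c_{uv})$ and information matrix $\hat J$. In an attractive field, marginalizing onto $\{u,v\}$ can only increase the magnitude of the $(u,v)$ information entry. Hence $|\hat J_{uv}|\le c_{uv}/(1-c_{uv}^2)$.

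Let $b=3\ln n$, and obtain $\tilde J$ from $\hat J$ by deleting the edges with $\ell_{uv}>b$. Each deleted entry has magnitude at most $2n^{-3}$. The new field is again attractive, and its covariance satisfies $0\le\tilde C\le C$ entrywise because it sums fewer walks. The entries of $C-\tilde C=C(\tilde J-\hat J)\tilde C$ are therefore at most $2/n$. Consequently $\tilde c_{st}\ge c-2/n$ and $0\le\tilde\omega_{uv}\le\omega_{uv}$.

Let $f_u=\min(L_{su},L_{st})$, with distances taken in the original field. Fix $k$ and put $d=(L_{st}-(k-1)b)/k$. We may assume $d>0$. For $1\le i\le k$ define

$$a_i=(i-1)(d+b),\qquad A_i=\{f\le a_i\},\qquad B_i=\{f\ge a_i+d\}.$$

Let $\mathcal E_i$ be the energy, in the new field, of $f$ truncated to $[a_i,a_i+d]$. These intervals are disjoint and all weights are nonnegative. So Lemma 6 gives $\sum_i\mathcal E_i\le\mathcal E(f)\le\kappa n/2$.

Let $r_i$ be the largest correlation, in the new field, between a combination of $\mathrm x_{A_i}$ and one of $\mathrm x_{B_i}$. Lemma 5 gives $r_i^{-2}\ge1+d^2/\mathcal E_i$.

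No remaining edge changes $f$ by more than $b$. Hence every site of $A_{i+1}$ with a neighbor outside $A_{i+1}$ lies in $B_i$. By the Markov property, projecting a combination of $\mathrm x_{B_{i+1}}$ onto the span of $\mathrm x_{A_{i+1}}$ produces a combination of $\mathrm x_{B_i}$.

Now project $\mathrm x_t$ successively onto the spans belonging to $A_k\supset\dots\supset A_1$. The projection for $A_i$ multiplies the norm by at most $r_i$. Since $s\in A_1$, we get $\tilde c_{st}\le\prod_ir_i$. The function $x\mapsto\ln(1+d^2/x)$ is convex and decreasing, so

$$\tilde c_{st}^{\,-2}\ge\Big(1+\frac{2kd^2}{\kappa n}\Big)^k.$$

Solving for $d$ gives

$$L_{st}\le3k\ln n+\sqrt{\frac{\kappa n}2\,k\Big((c-2/n)^{-2/k}-1\Big)}.$$

Divide by $\sqrt n$, let $n\to\infty$, and then let $k\to\infty$. □

## 5 Fields Beyond Walk-Summability

One family of examples shows that Propositions 3 and 4 both fail once the spectral radius may exceed one.

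**Proposition 6** *Fix $0<\epsilon<1$ and $n=2m+2$ with $m\ge1$. There are regular GMRFs on $n$ sites with $\varrho(\bar R)<1+\epsilon$, indexed by $0<r<1$, such that as $r\to1$:*

*(i) $\mu$ converges to a distribution in which every path has share at most $1/m!$, so its entropy is at least $\ln m!$;*

*(ii) $c_{st}$ converges to a positive number while $L_{st}\to\infty$.*

*Proof.* The sites are $s$, $t$ and $m$ pairs $\{a_i,b_i\}$. Let $\sigma_u=-1$ on the sites $b_i$ and $\sigma_u=1$ elsewhere. Set $\rho_{a_ib_i}=r$ and $\rho_{st}=0$. For all other $u\ne v$, set $\rho_{uv}=\epsilon\sigma_u\sigma_v/n$. The row sums of $\bar R$ are below $1+\epsilon$.

Each $\mathbf e_{a_i}+\mathbf e_{b_i}$ is an eigenvector of $J$ with eigenvalue $1-r$. The orthogonal complement of these vectors has the orthonormal basis $\mathbf e_s$, $\mathbf e_t$, $(\mathbf e_{a_i}-\mathbf e_{b_i})/\sqrt2$. On it, $J$ has eigenvalues at least $1-\epsilon$. So the field is regular.

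For (i), note that $\mu(\gamma)$ is proportional to $\det J_{\mathcal S\setminus\gamma}\prod_{\langle uv\rangle\in\gamma}|\rho_{uv}|$. At $r=1$ this vanishes if $\gamma$ misses a pair, and it is positive if $\gamma$ visits every site. So $\mu$ has a limit supported on paths that meet every pair. The $m!$ permutations of the pairs preserve $\mu$ and act freely on those paths.

For (ii), in the basis above the restriction of $J$ is irreducible with nonpositive off-diagonal entries, even at $r=1$. Its inverse therefore converges to an entrywise positive matrix. So $c_{st}$ has a positive limit and all $P_{su}$ stay bounded. Meanwhile $P_{uu}\to\infty$ for every neighbor $u$ of $s$. Every edge at $s$ thus has correlation tending to zero. □

## 6 Conclusion

Although the number of paths can grow factorially, the largest path value is always within a factor $2.325^n$ of the covariance or larger. In a walk-summable field, exponentially many paths carry nearly all of the absolute path-sum. For such fields the chain estimate can understate a fixed correlation by a factor $e^{\Theta(\sqrt n)}$, and by no more. The last two guarantees are lost under any weaker bound on $\varrho(\bar R)$.

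Some constants remain undetermined. The optimal base in Proposition 1 lies between $2.258$ and $2.325$. We conjecture that the nested networks are extremal among attractive fields, so that $1/N_{n-2}$ is the exact infimum there. The coefficient $8$ in Proposition 3 has not been optimized. For walk-summable fields with mixed signs, Propositions 4 and 5 fix the order of the worst $L_{st}$, but their constants agree only as $c\to1$.
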